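\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opp}{\mathrm{opp}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Group-Blind Boosting with Fairness Guarantees:\\ Optimal Rates for Fair Predictions}
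\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness-aware boosting methods reweight the training data in the hope that the final classifier will treat groups equally. We determine how much fairness any such method can guarantee when the protected attribute is unavailable at prediction time. For every number of rounds and every sequence of edges, we give upper and lower bounds on the fairness--accuracy frontier in terms of a coin-testing problem. With $T$ rounds, a small edge $\gamma$ and any fixed error budget below $1/2$, the optimal equalized odds gap is about $e^{-2\gamma^2T}$. This is the rate of ordinary AdaBoost. The optimal equal opportunity gap is about $e^{-8\gamma^2T}$, and a simple projected booster attains this rate. We then allow unlimited training and arbitrary mixtures of ensembles with $T$ members each. The best error does not improve, but both fairness exponents grow by a factor that tends to exactly $\pi^2/4$ as $\gamma\to0$. No mixture of monotone voting rules obtains any of this gain. Our optimal rule uses no group information and is fair for all groups at once.
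\end{abstract}

\section{Introduction}
\label{sec:intro}

The accuracy of boosting is well understood. Weak hypotheses with edges $\gamma_1,\dots,\gamma_T$ give AdaBoost a training error of at most $\exp(-2\sum_t\gamma_t^2)$ \citep{fs97}, and Freund \citep{freund95} identified the smallest error that any booster can guarantee.

Fairness has had no comparable theory. Several algorithms adjust the example weights by group \citep{adafair,fab,fairproj}. Asiaee and Aryan \citep{fairproj} project AdaBoost's weights onto a set of balanced distributions and bound the resulting loss of edge. Their guarantee concerns the training distributions, and they leave the fairness of the classifier as an empirical question. We address the problem behind that question: \emph{how fair can a boosted classifier be guaranteed to be, at a given accuracy and with a given number of weak hypotheses?}

One route to fairness is to make every group's error tiny. One would hope for a much cheaper route, since equalizing two error rates looks easier than sending both to zero. We show that no such route exists in the worst case. Giving up almost all accuracy saves only a constant factor in the number of weak hypotheses, and we find the constants (Table~\ref{tab:rates}).

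\begin{table}[h]
\centering
\caption{Optimal worst-case exponents, to leading order in $\gamma$. An entry $E$ means decay like $e^{-ET}$. The two gap columns hold for every fixed error budget in $(0,1/2)$.}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
Budget & Error & Equalized odds gap & Equal opportunity gap\\
\midrule
$T$ calls to the weak learner & $2\gamma^2$ & $2\gamma^2$ & $8\gamma^2$\\
$T$ hypotheses read per prediction & $2\gamma^2$ & $\pi^2\gamma^2/2$ & $2\pi^2\gamma^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach.}
A group-blind ensemble sees only a vector of votes. A weak learner can place all the ambiguous vote vectors in one group while keeping the two groups otherwise identical. Unfairness is then proportional to the advantage over guessing, whatever the aggregation rule. When training is unlimited, the question becomes how flat a polynomial with bounded Bernstein coefficients can be on an interval while still separating the two labels. We answer it with a harmonic measure estimate and a matching entire function.

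\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The frontier for $T$ rounds.} Theorem~\ref{thm:rounds} bounds the best guaranteed gaps from both sides, for arbitrary edges and without asymptotics. For equalized odds, a single initial reweighing followed by boost-by-majority, mixed with a coin flip, is within a factor $4+o(1)$ of optimal.
\item \textbf{An adaptive algorithm.} \textsc{TiltProj} uses a KL projection, pays no divergence penalty, and bounds the gaps of the final classifier (Theorem~\ref{thm:tilt}). Its equal opportunity exponent approaches four times the exponent in AdaBoost's error bound.
\item \textbf{The $\pi^2/4$ law.} Theorem~\ref{thm:width} gives the optimal exponents for mixtures of $T$-member ensembles. Its lower bound holds for a fixed base class and every training procedure.
\item \textbf{Thresholding is suboptimal.} Mixtures of monotone rules cannot exceed the first row of Table~\ref{tab:rates} (Proposition~\ref{prop:monotone}).
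\end{enumerate}

\paragraph{Scope of the claims.}
The bounds are worst-case statements about training data and $\pm1$-valued weak hypotheses. A fairness heuristic may do better on a particular dataset. The exponents in the first row of Table~\ref{tab:rates} are determined for every $\gamma$. The gap exponents in the second row are determined up to a factor $1+O(\gamma)$.

\section{Related Work}
\label{sec:related}

\paragraph{Optimal boosting.}
Boost-by-majority and its matching lower bound are due to Freund \citep{freund95}; see also \citep{drifting}. Lemma~\ref{lem:bbm} is Freund's potential argument applied to a general monotone test. The objective of \textsc{TiltProj} is a group-weighted form of Rudin's $p$-norm push \citep{rudin}. Sampling a small committee from a large-margin vote comes from \citep{sfbl}. Lower bounds on error do not by themselves bound fairness gaps, because a classifier can err equally on both groups.

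\paragraph{Fairness-aware boosting and ensembles.}
AdaFair \citep{adafair}, Fair AdaBoost \citep{fab} and \textsc{FairProj} \citep{fairproj} choose training weights using the protected attribute and output a vote. Theorem~\ref{thm:rounds} applies to all three. Bounds on the unfairness of a given ensemble appear in \citep{margins,oxensemble}. To our knowledge, the best previous rate for the gaps under weak learning is the one implied by error bounds, and no lower bound over all boosters was known.

\paragraph{Reductions and group-blindness.}
Equalized odds and equal opportunity were defined by Hardt et al.\ \citep{hps}, whose post-processing uses the group at prediction time. The reduction of Agarwal et al.\ \citep{agarwal} returns a mixture of base classifiers. If these are boosted ensembles, the mixture is covered by Theorem~\ref{thm:width}. Other costs of group-blindness are known for within-group ordering \citep{lipton}, online learning \citep{blum} and statistical estimation \citep{hou}. The cost studied here is measured in weak hypotheses. It arises even with equal group sizes, equal base rates and perfectly separable data.

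\paragraph{Analytic tools.}
Producing a prescribed acceptance probability from coins of unknown bias is the Bernoulli factory problem \citep{nacu}. Duality has been combined with complex analysis to prove lower bounds in population recovery \citep{psw}. Our construction uses the Poisson estimator of an exponential \citep{beskos} and the classical method of building entire functions by discretizing a density of zeros \citep{koosis}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

The data are $(x_i,a_i,y_i)_{i=1}^n$, with groups $a_i\in\{0,1\}$ and labels $y_i\in\{\pm1\}$. The \emph{cell} $(a,y)$ contains $n_{a,y}>0$ examples. We use the base weights $c_i=1/(2n_{a_i,y_i})$, in the spirit of reweighing \citep{kc}. They sum to one over each label.

A classifier $C:\mathcal X\to[0,1]$ gives the probability of predicting $+1$. Let $\TPR_a$ and $\FPR_a$ be its averages over the cells $(a,+1)$ and $(a,-1)$. Define
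\begin{gather*}
\TPR=\tfrac12(\TPR_0+\TPR_1),\qquad \FPR=\tfrac12(\FPR_0+\FPR_1),\qquad \err=\tfrac12(1-\TPR+\FPR),\\
D_+=\TPR_0-\TPR_1,\qquad D_-=\FPR_1-\FPR_0,\\
\Delta_\opp=|D_+|,\qquad \Delta_\odds=\max\{|D_+|,|D_-|\}.
\end{gather*}
Thus $\err$ is the mean of the four cell error rates. All our hard instances have cells of equal size, so on them $\err$ is the ordinary error. We will use the bounds
\begin{equation}
|D_+|\le2(1-\TPR),\qquad |D_-|\le2\,\FPR. \label{eq:trivial}
\end{equation}
The \emph{edge} of $h:\mathcal X\to\{\pm1\}$ under a distribution $w$ on the examples is $\frac12\sum_iw_iy_ih(x_i)$.

\subsection{Two Budgets: Rounds and Width}

Below, $\bullet$ stands for either $\opp$ or $\odds$.

\begin{definition}[Rounds]
Fix $\gamma_1,\dots,\gamma_T\in(0,1/2)$. In round $t$, a \emph{booster} chooses any distribution $w^t$ and receives a hypothesis $h_t$ with edge at least $\gamma_t$ under $w^t$. It finally chooses any $f:\{\pm1\}^T\to[0,1]$ and outputs $C=f(h_1,\dots,h_T)$. All its choices may depend on the groups, the labels and the sequence $(\gamma_t)$. Let $R_\bullet(\eps)$ be the infimum of the $\delta$ for which some booster guarantees $\err\le\eps$ and $\Delta_\bullet\le\delta$ on all datasets and against all weak learners.
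\end{definition}

\begin{definition}[Width]
A class $\mathcal H$ is \emph{$\gamma$-weak} for a dataset if, under every $w$, some $h\in\mathcal H$ has edge at least $\gamma$. A classifier has \emph{width $T$} if it is a mixture of classifiers $f(h_1,\dots,h_T)$ with $h_j\in\mathcal H$ and $f:\{\pm1\}^T\to[0,1]$. Both $f$ and the $h_j$ may vary across the mixture. Let $W_\bullet(\eps)$ be the infimum of the $\delta$ such that every dataset and every $\gamma$-weak class admit a classifier of width $T$ with $\err\le\eps$ and $\Delta_\bullet\le\delta$.
\end{definition}

\subsection{The Coin-Testing Problem}

Let $P$ be the product law on $\{\pm1\}^T$ with $P(u_t=1)=p_t:=\frac12+\gamma_t$, and let $Q(u)=P(-u)$. We write $\mu(f)$ for the integral of $f$ against a measure $\mu$. With $f$ ranging over tests $\{\pm1\}^T\to[0,1]$, set
\begin{gather*}
\psi(r)=\min\{P(1-f):Q(f)\le r\},\\
m(\lambda)=\sum_u\min\{P(u),\lambda Q(u)\}=\min_f\{P(1-f)+\lambda Q(f)\},\qquad \beta=\tfrac12m(1).
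\end{gather*}
Note that $m(\lambda)\le\min\{1,\lambda\}$. By the Neyman--Pearson lemma, $\psi(r)$ is attained by a likelihood ratio test, and such a test is nondecreasing in every vote. The symmetric likelihood ratio test has both errors equal to $\beta$, so $\psi(\beta)=\beta$. Linear programming duality gives
\begin{equation}
\psi(r)=\sup\{m(\lambda)-\lambda r:\ \lambda\ge0,\ m(\lambda)<1\}. \label{eq:dual}
\end{equation}
The restriction $m(\lambda)<1$ does not affect the supremum, since $m$ is continuous and is constant once it reaches $1$.

Suppose $\gamma_t\equiv\gamma$ and $r\in(0,1)$ is fixed. Chernoff's theorem and Stein's lemma \citep{ct} state that, as $T\to\infty$,
\begin{equation}
-\frac{\ln\beta}{T}\to-\frac12\ln(1-4\gamma^2),\qquad
-\frac{\ln\psi(r)}{T}\to2\gamma\ln\frac{1+2\gamma}{1-2\gamma}. \label{eq:stein}
\end{equation}

\section{Method: Tilted Boosting and Flat Votes}
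\label{sec:method}

\subsection{Boosting Toward a Prescribed Test}

When the edges are known, a booster can match any monotone test in the coin problem.

\begin{lemma}[Test simulation]
\label{lem:bbm}
Let $f:\{\pm1\}^T\to[0,1]$ be nondecreasing and let $b_+,b_-\ge0$. Some booster with output $f(h_1,\dots,h_T)$ guarantees
\[
b_+(1-\TPR)+b_-\FPR\le b_+P(1-f)+b_-Q(f).
\]
\end{lemma}

\begin{proof}
For a positive example $i$, let $V_i^t$ be the expectation of $1-f$ under $P$, given the votes $h_1(x_i),\dots,h_t(x_i)$. For a negative example, use $f$ and $Q$ instead. Let $e_i$ be the value of $V_i^t$ if $h_t$ errs on $i$, minus its value if $h_t$ is correct. This number is known before round $t$ and is nonnegative by monotonicity. Moreover,
\[
V_i^t-V_i^{t-1}=e_i\big(\bone[h_t(x_i)\ne y_i]-(1-p_t)\big).
\]
Choose $w_i^t\propto b_{y_i}c_ie_i$, or any $w^t$ if all these numbers vanish. By the edge condition, $\sum_ib_{y_i}c_iV_i^t$ does not increase. Its values at $t=T$ and $t=0$ are the two sides of the claim.
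\end{proof}

\subsection{The \textsc{TiltProj} Algorithm}

Algorithm~\ref{alg:tilt} does not need the edges in advance. Like \textsc{FairProj}, it trains on a KL projection of exponential weights. Here the projection balances the two \emph{labels}, the groups enter only through $c_i$, and the labels have different exponents $s_+=s$ and $s_-=1-s$. For a score $S:\mathcal X\to\R$, put
\[
L_y(S)=\sum_{i:y_i=y}c_i\exp(-s_y\,y\,S(x_i)).
\]

\begin{algorithm}[h]
\caption{\textsc{TiltProj}}
\label{alg:tilt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data, rounds $T$, tilt $s\in(0,1)$, false positive budget $r\in(0,1)$
\STATE $S_0\leftarrow0$
\FOR{$t=1$ to $T$}
\STATE Form $q_i^t\propto c_i\exp(-s_{y_i}y_iS_{t-1}(x_i))$
\STATE \textbf{Project} onto $\{w:\sum_iw_iy_i=0\}$: obtain $w^t$ by rescaling each label to mass $1/2$
\STATE \textbf{Train} $h_t$ on $w^t$, and let $\gamma_t$ be its edge under $w^t$
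\STATE $S_t\leftarrow S_{t-1}+4\gamma_th_t$
\ENDFOR
\STATE \textbf{Output:} $C(x)=\bone[S_T(x)\ge\theta]$, where $\theta$ solves $L_-(S_T-\theta)=r$
\end{algorithmic}
\end{algorithm}

\subsection{The \textsc{FlatVote} Rule}

Suppose $\mathcal H$ is $\gamma$-weak. By the minimax theorem, there is a distribution $\omega$ on $\mathcal H$ such that $z_i=\E_{h\sim\omega}h(x_i)$ satisfies $y_iz_i\ge2\gamma$ for all $i$. If hypotheses are drawn independently from $\omega$, then the probability of accepting example $i$ is a function $F(z_i)$. Equal opportunity follows if $F$ is nearly constant on $[2\gamma,1]$. That constant does not have to be $1$, and this freedom improves the exponent.

We shape $F$ with the following function, constructed in Appendix~\ref{app:kernel}.

\begin{lemma}[Kernel]
\label{lem:kernel}
For every $\sigma>2/\pi$ there are $\Lambda>0$ and an even entire function $\varphi$ of exponential type at most $\sigma\Lambda$ such that $\varphi(0)=1$ and, for real $v$,
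\[
\varphi(v)\in\R,\qquad \varphi(v)=O(v^{-2}),\qquad |\varphi(v)|\le\exp\big(-\tfrac\Lambda2\min\{v^2,1\}\big).
\]
\end{lemma}

Fix a center $z_0\in(-1,1)$, a half-width $d>0$, and a number $0<A<\pi d/(2+\pi d)$. Put $\tau=1-A$. Since $2A/\pi<\tau d$, we can choose $\sigma>2/\pi$ and $b>1$ with $\sigma bA<\tau d$. Take $\varphi$ and $\Lambda$ from Lemma~\ref{lem:kernel}, and set
\[
\ell=\lceil bA^2T/\Lambda\rceil,\qquad \Phi(\xi)=\varphi(\xi/A)^\ell .
\]
\textsc{FlatVote} draws $N\sim\mathrm{Poisson}(\tau T)$. If $N>T$, it reads no votes and sets $g=0$. Otherwise it reads votes $u_1,\dots,u_N$ and computes
\begin{equation}
g=\frac12+\frac1\pi\int_0^A\Phi(\xi)\,\im\Big[e^{-i\tau Tz_0\xi}\prod_{j=1}^N(1+i\xi u_j)\Big]\frac{d\xi}{\xi}. \label{eq:g}
\end{equation}
It accepts with probability $(g+\kappa)/(1+2\kappa)$, where $\kappa\ge0$ is the least number for which all possible values of $g$ lie in $[-\kappa,1+\kappa]$.

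\begin{lemma}[Flat response]
\label{lem:flat}
Let $F(z)$ be the acceptance probability of \textsc{FlatVote} on independent $\pm1$ votes with mean $z\in[-1,1]$. As $T\to\infty$ with $z_0,d,A,\sigma,b$ fixed:
\begin{enumerate}
\item $F$ varies by $O(Te^{-A^2T/2})$ on each of the sets $\{z\ge z_0+d\}$ and $\{z\le z_0-d\}$;
\item for every $\eta>0$, $F(z)\to\bone[z>z_0]$ uniformly on $\{|z-z_0|\ge\eta\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:flat}.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{What a Weak Learner Can Force}

Call a law $\mu$ on $\{\pm1\}^T$ \emph{admissible for label $y$} if $\mu(u_t=y\mid u_1,\dots,u_{t-1})\ge p_t$ for every $t$ and every prefix of positive probability.

\begin{lemma}[Forcing vote distributions]
\label{lem:force}
For each cell $(a,y)$, let $\mu_{a,y}$ be admissible for $y$. Take a dataset of distinct points with $n_0$ points per cell. There is a weak learner with edges at least $\gamma_t$ such that, against every booster, the empirical law of $(h_1,\dots,h_T)$ on each cell is within $T2^T/n_0$ of $\mu_{a,y}$ in $\ell_1$ distance.
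\end{lemma}

\begin{proof}
In round $t$, divide each cell into blocks according to the previous votes. Consider a block of size $j$. Let $p\ge p_t$ be the conditional probability of a correct vote given its prefix, with $p=1$ for a null prefix. Make $h_t$ correct on exactly the $\lceil pj\rceil$ examples of the block that are heaviest under $w^t$. They carry at least a fraction $p_t$ of the block's weight. Summing over blocks shows that the edge is at least $\gamma_t$. By induction, the number of examples in the cell with a given prefix of length $t$ differs from $n_0\mu_{a,y}(\text{prefix})$ by at most $t$.
\end{proof}

\begin{lemma}[Removing the overlap]
\label{lem:overlap}
If $m(\lambda)<1$, then $P_\lambda=(P-\lambda Q)_+/(1-m(\lambda))$ is admissible for label $+1$.
\end{lemma}

\begin{proof}
We have $P_\lambda\propto\chi P$, where $\chi=(1-\lambda Q/P)_+$ is nondecreasing in every vote. Fix a prefix, and let $\chi_+\ge\chi_-$ be the conditional means of $\chi$ under $P$ when the next vote is $+1$ and $-1$, respectively. Under $P_\lambda$, the next vote is $+1$ with probability $p_t\chi_+/(p_t\chi_++(1-p_t)\chi_-)\ge p_t$.
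\end{proof}

\subsection{First Main Theorem: The Frontier for $T$ Rounds}

Forcing the laws $P$ and $Q$ in both groups shows that no error below $\beta$ can be guaranteed. The next theorem covers all remaining nontrivial error budgets.

\begin{theorem}[Fairness--accuracy frontier]
\label{thm:rounds}
For all $T$, all $\gamma_1,\dots,\gamma_T\in(0,1/2)$ and all $\eps\in[\beta,1/2)$,
\[
\frac{\beta(1-2\eps)}{1-\beta}\le R_\odds(\eps)\le\frac{4\beta(1-2\eps)}{1-2\beta},
\qquad\qquad
\psi(2\eps)\le R_\opp(\eps)\le4\psi(\eps).
\]
\end{theorem}

\begin{proof}
For the lower bounds we apply Lemma~\ref{lem:force} and let $n_0\to\infty$. The rounding errors vanish uniformly in $f$, so we compute with the exact laws.

\emph{Lower bound for equalized odds.} Let $\nu=\min\{P,Q\}$, a measure of mass $2\beta<1$. Give the positives and negatives of group $1$ the laws $P$ and $Q$. Give those of group $0$ the laws $(P-\nu)/(1-2\beta)$ and $(Q-\nu)/(1-2\beta)$. These are admissible by Lemma~\ref{lem:overlap} and symmetry. For every $f$,
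\[
\TPR_1=(1-2\beta)\TPR_0+\nu(f),\qquad \FPR_1=(1-2\beta)\FPR_0+\nu(f).
\]
Subtracting cancels $\nu(f)$ and gives $D_++D_-=2\beta(\TPR_0-\FPR_0)$. We also have $\TPR_0-\FPR_0=1-2\,\err+\frac12(D_++D_-)$. Hence
\begin{equation}
\frac{D_++D_-}{2}=\frac{\beta}{1-\beta}\,(1-2\,\err), \label{eq:identity}
\end{equation}
and the left side is at most $\Delta_\odds$.

\emph{Lower bound for equal opportunity.} Fix $\lambda$ with $m=m(\lambda)<1$, and now let $\nu=\min\{P,\lambda Q\}$. Give the positives of groups $0$ and $1$ the laws $P_\lambda$ and $P$. Give all negatives the law $Q$. Since $P=(1-m)P_\lambda+\nu$ and $\nu\le\lambda Q$,
\[
D_+=m\,\TPR_0-\nu(f)\ge m\,\TPR_0-\lambda\,\FPR .
\]
Substituting $\TPR_0=\TPR+D_+/2$ and using $m\le\lambda$ gives
\[
\Delta_\opp\ge(1-m/2)D_+\ge m\,\TPR-\lambda\,\FPR\ge m-2\lambda\,\err .
\]
Therefore $R_\opp(\eps)\ge m(\lambda)-2\lambda\eps$. The supremum over $\lambda$ is $\psi(2\eps)$ by \eqref{eq:dual}.

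\emph{Upper bound for equalized odds.} Apply Lemma~\ref{lem:bbm} to the symmetric likelihood ratio test with $b_\pm=1$. Then $\err\le\beta$, and $\Delta_\odds\le4\beta$ by \eqref{eq:trivial}. Use this classifier with probability $(1-2\eps)/(1-2\beta)$ and a fair coin otherwise. This multiplies both $1-2\,\err$ and the gap by that probability.

\emph{Upper bound for equal opportunity.} Apply Lemma~\ref{lem:bbm} to the test attaining $\psi(\eps)>0$, with $b_+=1/\psi(\eps)$ and $b_-=1/\eps$. Then
\[
\frac{1-\TPR}{\psi(\eps)}+\frac{\FPR}{\eps}\le2 .
\]
Since $\psi(\eps)\le\beta\le\eps$, we obtain $\err\le\eps$. By \eqref{eq:trivial}, $\Delta_\opp\le4\psi(\eps)$.
\end{proof}

Combining the theorem with \eqref{eq:stein} gives the exponents.

\begin{corollary}
\label{cor:exponents}
For $\gamma_t\equiv\gamma$ and every fixed $\eps\in(0,1/2)$,
\[
\lim_{T\to\infty}-\frac{\ln R_\odds(\eps)}{T}=-\frac12\ln(1-4\gamma^2),\qquad
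\lim_{T\to\infty}-\frac{\ln R_\opp(\eps)}{T}=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}.
\]
\end{corollary}

\paragraph{Interpretation.}
The first exponent is exactly that of AdaBoost's error bound $(1-4\gamma^2)^{T/2}$. Thus AdaBoost started from the weights $c_i/2$ has the optimal exponent for equalized odds, even against competitors that are allowed $49\%$ error. The theorem also applies when the edges decay and the error stays large. If the edges support a guaranteed error of $\beta=0.15$, then no booster that guarantees this error can also guarantee an equalized odds gap below $0.12$.

\begin{remark}[Other criteria]
The left side of \eqref{eq:identity} is the difference between the two groups' error rates, so the same lower bound holds for accuracy parity. On the equal opportunity instance the demographic parity gap is $\Delta_\opp/2$, although the base rates are equal. The inequalities behind both lower bounds are affine in $C$, so they survive averaging over a booster's internal randomness.
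\end{remark}

\subsection{An Adaptive Guarantee}

\begin{theorem}[Classifier fairness of \textsc{TiltProj}]
\label{thm:tilt}
Let $\Gamma=\sum_t\gamma_t^2$ for the edges observed in Algorithm~\ref{alg:tilt}. Its output satisfies
\[
\FPR\le r,\qquad \tfrac12\Delta_\opp\le1-\TPR\le r^{-s/(1-s)}e^{-8s\Gamma}.
\]
In particular, taking $s=1/2$ and using $r=e^{-2\Gamma}$ in the last step gives $\err\le e^{-2\Gamma}$ and $\Delta_\odds\le2e^{-2\Gamma}$.
\end{theorem}

\begin{proof}
Let $\Psi(S)=s_+^{-1}\ln L_+(S)+s_-^{-1}\ln L_-(S)$. Then $\Psi(0)=0$, and adding a constant to $S$ leaves $\Psi$ unchanged. Let $e_y$ be the mean of $yh_t$ under $w^t$ conditioned on label $y$, so that $e_++e_-=4\gamma_t$. By Hoeffding's lemma,
\[
\ln L_y(S_{t-1}+\alpha h_t)-\ln L_y(S_{t-1})\le-s_y\alpha e_y+s_y^2\alpha^2/2 .
\]
Since $s_++s_-=1$, the potential $\Psi$ changes by at most $-4\gamma_t\alpha+\alpha^2/2$. At $\alpha=4\gamma_t$ this equals $-8\gamma_t^2$. Hence $\Psi(S_T-\theta)\le-8\Gamma$. To conclude, use $\FPR\le L_-(S_T-\theta)=r$, the bound $1-\TPR\le L_+(S_T-\theta)$, and \eqref{eq:trivial}.
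\end{proof}

With $s=1/2$ and with $s$ close to $1$, the theorem matches the two exponents of Corollary~\ref{cor:exponents} to leading order in $\gamma$.

\subsection{How Far Flatness Propagates}

We turn to the width budget. Let $\mathcal B_T$ be the compact convex set of polynomials
\[
F(z)=\sum_{j=0}^Tf_j\binom Tj\Big(\frac{1+z}2\Big)^j\Big(\frac{1-z}2\Big)^{T-j},\qquad f_j\in[0,1].
\]
These are the acceptance probabilities of rules that read $T$ independent votes of mean $z$.

\begin{lemma}[Realizing margin distributions]
\label{lem:realize}
For each cell, let $\mu_{a,y}$ be a probability measure on $\{z:2\gamma\le yz\le1\}$, and let $\eta>0$. There are a dataset with equal cells and a $\gamma$-weak class with at least $T$ members that have the following property. On cell $(a,y)$, the law of any $T$ distinct hypotheses is within $\eta$ in total variation of the law obtained by drawing $z\sim\mu_{a,y}$ and then $T$ independent votes of mean $z$.

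Consequently, each classifier of width $T$ has an $F\in\mathcal B_T$ such that its average on every cell $(a,y)$ is within $\eta$ of $\mu_{a,y}(F)$.
\end{lemma}

\begin{proof}
Let $\mathcal X=\{\pm1\}^M$ and let $\mathcal H$ be the set of coordinates. For cell $(a,y)$, draw $z\sim\mu_{a,y}$. Then draw $x$ uniformly among the vectors with exactly $\lceil M(1+|z|)/2\rceil$ coordinates equal to $y$. Under any weighting of such examples, the coordinates have average edge at least $\gamma$, so $\mathcal H$ is $\gamma$-weak. Comparing sampling with and without replacement bounds the total variation distance by $O(T^2/M)$. Take $M$ large, and approximate the four laws by multisets of equal size contained in their supports. The last claim follows from the convexity of $\mathcal B_T$.
\end{proof}

The next lemma is the source of the constant $\pi$. It shows that a very flat response must remain nearly constant well outside the interval where it is flat.

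\begin{lemma}[Propagation of flatness]
\label{lem:propagate}
Let $\zeta_1=\artanh(2\gamma)$, $0<d<1$ and $E>-\ln\cos(\pi d/2)$. There is a constant $c>0$ such that, for all $T$ and all $F\in\mathcal B_T$ that vary by at most $e^{-ET}$ on $[2\gamma,1]$,
\[
|F(\tanh(\zeta_1-d))-F(1)|\le e^{-cT}.
\]
\end{lemma}

\begin{proof}
Let $G(\zeta)=F(\tanh\zeta)-F(1)$. The Bernstein coefficients of $F-F(1)$ lie in $[-1,1]$, and $(1\pm\tanh\zeta)/2=e^{\pm\zeta}/(2\cosh\zeta)$. Thus, on the strip $|\im\zeta|<\pi/2$,
\begin{equation}
|G(\zeta)|\le\Big(\frac{\cosh\re\zeta}{|\cosh\zeta|}\Big)^T\le(\cos\im\zeta)^{-T}. \label{eq:strip}
\end{equation}
By assumption, $|G|\le e^{-ET}$ on $[\zeta_1,\infty)$.

On the half-plane $\re s>0$, define
\[
J(s)=s\arctan\frac1s=\frac{s}{2i}\log\frac{s+i}{s-i},
\]
where the argument of the quotient lies in $(0,\pi)$. The boundary values are
\[
J(iv)=v\artanh(1/v)>1\quad(|v|>1),\qquad J(iv)=v\artanh v+\tfrac{i\pi}{2}v\quad(|v|<1).
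\]
The harmonic function $\im J$ is bounded, because $J\to1$ at infinity and $\re s\cdot\ln|s\mp i|\to0$ as $s\to\pm i$. The maximum principle therefore gives $|\im J|\le\pi/2$.

For small $s_0>0$, put
\[
A=\frac{\pi d}{2(1-J(s_0))},\qquad \zeta(s)=\zeta_1+\frac{2A}{\pi}(J(s)-1).
\]
Then $\zeta(s_0)=\zeta_1-d$ and $|\im\zeta(s)|\le A$. Also $A\to\pi d/2<\pi/2$ as $s_0\to0$. By \eqref{eq:strip}, $G\circ\zeta$ is bounded and analytic on the half-plane.

For $|v|>1$, the point $\zeta(iv)$ lies in $[\zeta_1,\infty)$, so $\ln|G(\zeta(iv))|\le-ET$. For $|v|<1$, we have $\im\zeta(iv)=Av$, so
\[
\ln|G(\zeta(iv))|\le-T\ln\cos(Av)\le-Tv^2\ln\cos A .
\]
The last step holds because $-\ln\cos$ is an even power series with nonnegative coefficients and no constant term. The Poisson inequality for bounded analytic functions now gives
\[
\ln|G(\zeta_1-d)|\le\frac1\pi\int_\R\frac{s_0\ln|G(\zeta(iv))|}{s_0^2+v^2}\,dv
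\le-\frac{2T}{\pi}\big(E\arctan s_0+s_0\ln\cos A\big).
\]
As $s_0\to0$, the bracket divided by $s_0$ tends to $E+\ln\cos(\pi d/2)>0$. Any sufficiently small $s_0$ proves the lemma.
\end{proof}

\subsection{Second Main Theorem: The $\pi^2/4$ Law}

\begin{theorem}[Optimal fairness at width $T$]
\label{thm:width}
Fix $0<\gamma\le1/5$ and $\eps\in(0,1/2)$. Let $k=1$ for equalized odds and $k=2$ for equal opportunity. Then
\[
\frac12\Big(\frac{\pi k\gamma}{1+\pi k\gamma}\Big)^2
\le\liminf_{T\to\infty}\frac{-\ln W_\bullet(\eps)}{T}
\le\limsup_{T\to\infty}\frac{-\ln W_\bullet(\eps)}{T}
\le-\ln\cos\Big(\frac{\pi k}{2}\artanh 2\gamma\Big).
\]
Both ends equal $\frac12\pi^2k^2\gamma^2(1+O(\gamma))$. The left inequality is achieved by classifiers that use no group information and whose error tends to zero.
\end{theorem}

\begin{proof}
\emph{Achievability.} Run \textsc{FlatVote} on hypotheses drawn independently from $\omega$. This classifier has width $T$, and it accepts example $i$ with probability $F(z_i)$, where $y_iz_i\ge2\gamma$. For equalized odds take $z_0=0$ and $d=2\gamma$. For equal opportunity take $z_0=-2\gamma+\eta$ and $d=4\gamma-\eta$, with $\eta>0$ small. By Lemma~\ref{lem:flat}, the error tends to zero and the relevant gap is $O(Te^{-A^2T/2})$, uniformly over datasets. So the limit inferior is at least $A^2/2$. Now let $A\uparrow\pi d/(2+\pi d)$ and $\eta\downarrow0$.

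\emph{Converse.} Let $E$ exceed the right-hand bound, and put $\delta=e^{-ET}$. Take $c$ from Lemma~\ref{lem:propagate} with $d=k\zeta_1$, which is less than $1$ because $\gamma\le1/5$.

Consider a game in which one player chooses $F\in\mathcal B_T$ and the other chooses four measures $\mu=(\mu_{a,y})$ as in Lemma~\ref{lem:realize}. Compute the rates from the cell averages $\mu_{a,y}(F)$. Let $D=D_+$ for equal opportunity and $D=D_++D_-$ for equalized odds. The payoff is
\[
\Pi(F,\mu)=D/\delta-(\TPR-\FPR).
\]
We claim that every $F$ has a response with $\Pi\ge-2e^{-cT}$. Call $[2\gamma,1]$ a \emph{constrained} interval. For equalized odds, call $[-1,-2\gamma]$ constrained as well.

Suppose $F$ varies by more than $\delta$ on a constrained interval. Place the two cells of the corresponding label at a maximizer and a minimizer of $F$ on that interval, in the order that makes $D$ positive. Give the other two cells a common measure. Then $D>\delta$, so $\Pi\ge0$.

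Otherwise Lemma~\ref{lem:propagate} applies. For equal opportunity it gives $|F(1)-F(-2\gamma)|\le e^{-cT}$, and we place all positives at $1$ and all negatives at $-2\gamma$. For equalized odds, applying it to $F(z)$ and to $F(-z)$ gives $|F(\pm1)-F(0)|\le e^{-cT}$, and we place the positives at $1$ and the negatives at $-1$. In both cases $D=0$ and $\Pi\ge-2e^{-cT}$. This proves the claim.

Both strategy sets are convex and compact, with the weak topology on measures. The payoff is continuous and affine in each argument. By the minimax theorem, a single $\mu$ satisfies
\[
D\ge\delta\,(1-2\,\err-2e^{-cT})\qquad\text{for all }F\in\mathcal B_T .
\]
Realize this $\mu$ by Lemma~\ref{lem:realize} with arbitrarily small $\eta$. Since $D\le2\Delta_\bullet$, we obtain
\[
W_\bullet(\eps)\ge\tfrac12e^{-ET}(1-2\eps-2e^{-cT}).
\]
Hence the limit superior is at most $E$.
\end{proof}

\paragraph{Interpretation.}
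Unlimited training does not help accuracy. On the instance with all margins equal to $2\gamma$, every classifier of width $T$ has error at least $\beta$, up to the approximation in Lemma~\ref{lem:realize}. It does help fairness. To leading order, error $\delta$ requires width $\ln(1/\delta)/(2\gamma^2)$, while an equal opportunity gap of $\delta$ requires a $1/\pi^2$ fraction of that width. No training objective, relabeling or exact optimization over $\mathcal H$ can save more.

\begin{remark}[All groups cost the same as two]
Lemma~\ref{lem:flat} compares the acceptance probabilities of any two individuals with the relevant label. So \textsc{FlatVote} meets its bound for every pair of subpopulations, however small or overlapping. The converse uses only two groups of equal size.
\end{remark}

\subsection{Monotone Rules Cannot Attain the Optimum}

\begin{proposition}
\label{prop:monotone}
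If every $f$ in the definition of width is required to be nondecreasing, then $W_\odds(\eps)\ge\beta(1-2\eps)$ and $W_\opp(\eps)\ge\psi(2\eps)$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:realize} with point masses and let $\eta\to0$. Each component of the mixture is a nondecreasing function of $T$ distinct hypotheses, some of which it may ignore. Write it as $f=f_-+(f_+-f_-)f^\circ$, where $f_\pm=f(\pm1,\dots,\pm1)$ and $f^\circ$ is a test.

For equalized odds, place group $0$ at $z=y$ and group $1$ at $z=2\gamma y$. Then
\[
D_++D_-=(f_+-f_-)\big(P(1-f^\circ)+Q(f^\circ)\big)\ge2\beta(f_+-f_-)\ge2\beta(1-2\,\err).
\]
For equal opportunity, move all negatives to $z=-2\gamma$. With $m=m(\lambda)$,
\[
D_+\ge(f_+-f_-)(m-\lambda Q(f^\circ))=mf_+-\lambda\,\FPR+(\lambda-m)f_-\ge m-2\lambda\,\err .
\]
Both conclusions are affine in the classifier, so they pass to mixtures. Equation \eqref{eq:dual} completes the proof.
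\end{proof}

The proposition covers votes with nonnegative weights, arbitrary thresholds, and all their mixtures. For $\gamma\le1/20$, the exponents achieved in Theorem~\ref{thm:width} are strictly larger than those in \eqref{eq:stein}. These standard rules then have exponentially larger worst-case gaps than necessary.

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{The role of group-blindness.}
Suppose the group is available at prediction time and $\beta<1/8$. Lemma~\ref{lem:bbm} makes all four cell errors at most $4\beta$. The post-processing of \citep{hps} can then make each of them exactly $4\beta$, so both gaps vanish. Our lower bounds therefore measure the cost of seeing an individual only through weak predictors of the label.

\paragraph{Randomization and incentives.}
\textsc{FlatVote} equalizes probabilities over its own randomness. Its advantage requires non-monotonicity, so an additional favorable vote can slightly lower the chance of acceptance. Proposition~\ref{prop:monotone} gives the cost of forbidding this.

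\paragraph{Finite samples.}
We have not analyzed generalization or run experiments. Exponentially small training gaps may be dominated by sampling error, and the gain of \textsc{FlatVote} may appear only at large $T$.

\paragraph{Open questions.}
We do not know the best constants in Theorem~\ref{thm:rounds} or the exact width exponents at fixed $\gamma$. The width frontier for exponentially small error budgets is also open, as is the case of real-valued weak hypotheses.

\section{Conclusion}
\label{sec:conclusion}

At any fixed nontrivial accuracy and small edge $\gamma$, a group-blind ensemble needs $\Theta(\gamma^{-2}\ln(1/\delta))$ weak hypotheses to guarantee a fairness gap of $\delta$ as $\delta\to0$. We found the leading constants for two fairness criteria and two budgets. When rounds are the budget, AdaBoost with balanced initial weights has the optimal exponent for equalized odds, and tilting gains a factor of four for equal opportunity. When only prediction cost is counted, non-monotone aggregation gains a further factor of $\pi^2/4$, and no method gains more.

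\section*{Broader Impact}

A balanced training distribution should not be taken as a certificate of fair predictions. Some of our optimal rules also reduce gaps by adding random errors or by accepting more false positives. Whether either is acceptable depends on the application, and group error rates should be reported together with their differences.

\appendix

\section{Proof Details}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

Define
\[
L(t)=\ln\Big|\frac{1+t}{1-t}\Big|,\qquad \rho(t)=\frac{tL(t)}{\pi^2}.
\]
On $(0,\infty)$ the function $\rho$ is positive. It behaves like $2t^2/\pi^2$ at $0$, has a logarithmic singularity at $1$, and tends to $2/\pi^2$ at infinity. The symmetry $L(1/t)=L(t)$ and the power series of $L$ give
\[
\int_0^\infty\frac{\rho(t)}{t^2}\,dt=\frac4{\pi^2}\sum_{j\ge0}\frac1{(2j+1)^2}=\frac12 .
\]

\textbf{Step 1: The continuous potential.} We claim that
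\begin{equation}
I(v):=\int_0^\infty\ln\Big|1-\frac{v^2}{t^2}\Big|\,\rho(t)\,dt=-\frac12\min\{v^2,1\}. \label{eq:potential}
\end{equation}
Let $(\mathsf H\chi)(v)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{\chi(t)}{v-t}\,dt$ be the Hilbert transform. Direct integration gives $\mathsf H\bone_{[-1,1]}=L/\pi$. Since $\mathsf H^2=-\mathrm{Id}$ on $L^2(\R)$, it follows that $\mathsf HL=-\pi\bone_{[-1,1]}$.

The density $\rho$ is locally square integrable and bounded at infinity. Hence $I$ is locally absolutely continuous, and its derivative is almost everywhere the corresponding principal value integral. As $L$ is odd,
\[
I'(v)=\frac{v}{\pi^2}\,\mathrm{p.v.}\!\int_0^\infty\frac{2tL(t)}{v^2-t^2}\,dt=\frac v\pi(\mathsf HL)(v)=-v\,\bone[|v|<1].
\]
Together with $I(0)=0$, this proves \eqref{eq:potential}.

\textbf{Step 2: Placing the zeros.} For large $\Lambda_0$, let $d\mu=\Lambda_0\rho\,dt$. Define $0=r_0<r_1<\cdots$ by $\mu([0,r_j])=j$, and put
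\[
\varphi_0(v)=\prod_{j\ge1}\Big(1-\frac{v^2}{r_j^2}\Big).
\]
We have $r_j/j\to\pi^2/(2\Lambda_0)$. Comparison with the product formula for $\sinh$ shows that $\varphi_0$ is entire of exponential type at most $2\Lambda_0/\pi$. Also $r_1\asymp\Lambda_0^{-1/3}$.

\textbf{Step 3: Bounds on the real axis.} Fix $\eta\in(0,1)$. For $0\le v<r_1$ and $\Lambda_0$ large,
\begin{equation}
\ln\varphi_0(v)\le-v^2\sum_{j\ge1}r_j^{-2}\le-v^2\int_{r_1}^\infty t^{-2}\,d\mu\le-\frac{(1-\eta)\Lambda_0}{2}v^2 . \label{eq:small}
\end{equation}
For $v\ge r_1$, let $r_q\le v<r_{q+1}$ and $\chi(t)=\ln|1-v^2/t^2|$. This function decreases on $(0,v)$ and increases on $(v,\infty)$. Therefore
\[
\chi(r_j)\le\int_{r_{j-1}}^{r_j}\chi\,d\mu\quad(1\le j\le q),\qquad
\chi(r_j)\le\int_{r_j}^{r_{j+1}}\chi\,d\mu\quad(j>q).
\]
These intervals cover everything except $Z=[r_q,r_{q+1}]$. Summing, and applying Jensen's inequality with $\mu(Z)=1$, gives
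\[
\ln|\varphi_0(v)|\le\Lambda_0I(v)-\int_Z\chi\,d\mu\le\Lambda_0I(v)+2\ln\int_Z|1-v^2/t^2|^{-1/2}\,d\mu .
\]
The last integrand is at most $2$ for $t\ge2v$. On $[0,2v]$, apply H\"older's inequality with
\[
\int_0^{2v}|1-v^2/t^2|^{-3/4}\,dt=O(v),\qquad \int_0^{2v}\rho^3\,dt=O(1+v).
\]
For an absolute constant $K$, this yields
\begin{equation}
\ln|\varphi_0(v)|\le-\frac{\Lambda_0}{2}\min\{v^2,1\}+2\ln\big(K\Lambda_0(1+v)\big). \label{eq:large}
\end{equation}

\textbf{Step 4: Removing the logarithmic loss.} Set
\[
\varphi(v)=\varphi_0(v)\Big(\frac{\sin v}{v}\Big)^{\lceil\eta\Lambda_0\rceil},\qquad \Lambda=(1-\eta)\Lambda_0 .
\]
There is an absolute $c>0$ with $|\sin v/v|\le(1+v^2)^{-c}$ on $\R$. Since $\Lambda_0r_1^2\asymp\Lambda_0^{1/3}$, for large $\Lambda_0$ and all $v\ge r_1$ we have
\[
c\eta\Lambda_0\ln(1+v^2)\ge2\ln(K\Lambda_0)+4\ln(1+v).
\]
Then \eqref{eq:large} gives $|\varphi(v)|\le(1+v)^{-2}\exp(-\frac\Lambda2\min\{v^2,1\})$ for $v\ge r_1$. Inequality \eqref{eq:small} covers $0\le v<r_1$. The type of $\varphi$ is at most $2\Lambda_0/\pi+\lceil\eta\Lambda_0\rceil$. This is at most $\sigma\Lambda$ if we first choose $\eta$ small and then $\Lambda_0$ large. \qed

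\subsection{Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

Implicit constants may depend on the fixed parameters and on $\varphi$. They do not depend on $T$, $N$, $z$ or the votes. By Lemma~\ref{lem:kernel},
\begin{equation}
|\Phi(\xi)|\le e^{-bT\xi^2/2}\qquad(0\le\xi\le A). \label{eq:Phi}
\end{equation}
The type of $\Phi$ is at most $\ell\sigma\Lambda/A=\sigma bAT+O(1)$, which is at most $\tau dT$ for large $T$. Write $U=\sum_{j\le N}u_j$, so that
\begin{equation}
\prod_{j=1}^N(1+i\xi u_j)=(1+\xi^2)^{N/2}e^{iU\arctan\xi}. \label{eq:product}
\end{equation}

\textbf{Step 1: The untruncated response.} Let $\tilde g$ be given by \eqref{eq:g} for every $N$, including $N>T$. By \eqref{eq:product}, its integrand is bounded in absolute value by
\begin{equation}
|\Phi(\xi)|\,(1+\xi^2)^{N/2}(N+T). \label{eq:integrand}
\end{equation}
So we may exchange the expectation and the integral. The Poisson generating function gives
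\[
\E\prod_{j=1}^N(1+i\xi u_j)=\E(1+i\xi z)^N=e^{i\tau Tz\xi}.
\]
With $x=\tau T(z-z_0)$, we obtain
\[
\E\tilde g=\frac12+\frac1\pi\int_0^A\Phi(\xi)\frac{\sin x\xi}{\xi}\,d\xi .
\]
Extending the integral to infinity changes it by at most
\[
\int_1^\infty|\varphi(v)|^\ell\frac{dv}{v}\le e^{-(\ell-1)\Lambda/2}\int_1^\infty|\varphi(v)|\frac{dv}{v}=O(e^{-A^2T/2}).
\]
The function $\Phi$ is bounded and integrable on $\R$ and has type at most $\tau dT$. By the Paley--Wiener theorem, it is the Fourier transform of an even continuous function $\chi$ supported on $[-\tau dT,\tau dT]$. Also $\int\chi=\Phi(0)=1$. Fourier inversion gives
\[
\frac1\pi\int_0^\infty\Phi(\xi)\frac{\sin x\xi}{\xi}\,d\xi=\int_0^x\chi(t)\,dt=\tfrac12\,\mathrm{sign}(x)\qquad(|x|\ge\tau dT).
\]
Thus $\E\tilde g=\bone[z>z_0]+O(e^{-A^2T/2})$ whenever $|z-z_0|\ge d$.

\textbf{Step 2: Truncation at $T$ votes.} For $N>T$, the bounds \eqref{eq:Phi} and \eqref{eq:integrand} give
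\[
|\tilde g|\le2N(1+A^2)^{(N-T)/2}\le2N\tau^{T-N},
\]
because $\sqrt{1+A^2}\le1/(1-A)$. Hence
\[
|\E g-\E\tilde g|\le2\,\E[N\tau^{T-N}]=2Te^{T(A+\ln(1-A))}\le2Te^{-A^2T/2}.
\]
Since $F=(\E g+\kappa)/(1+2\kappa)$ and $\kappa$ does not depend on $z$, part 1 follows.

\textbf{Step 3: The values of $g$ are almost probabilities.} Let $N\le T$ and $X=U-\tau Tz_0$. Substituting $\xi=\tan\theta$ in \eqref{eq:g} gives
\[
g=\frac12+\frac1\pi\int_0^\infty\im\big[B(\theta)e^{iX\theta}\big]\frac{d\theta}{\theta},
\]
where $B(\theta)=0$ for $\theta>\arctan A$, and otherwise
\[
B(\theta)=\Phi(\tan\theta)\,(\cos\theta)^{-N}\,e^{-i\tau Tz_0(\tan\theta-\theta)}\,\frac{\theta}{\sin\theta\cos\theta}.
\]
Let $V=-\ell\varphi''(0)/A^2-N$. Lemma~\ref{lem:kernel} implies $-\varphi''(0)\ge\Lambda$, so $(b-1)T\le V=O(T)$. The standard normal distribution function $\mathcal N$ satisfies
\[
\mathcal N\Big(\frac{X}{\sqrt V}\Big)=\frac12+\frac1\pi\int_0^\infty\im\big[e^{-V\theta^2/2}e^{iX\theta}\big]\frac{d\theta}{\theta}.
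\]
For $\theta\le T^{-2/5}$, Taylor expansion gives $B(\theta)=e^{-V\theta^2/2}(1+O(T\theta^3+\theta^2))$. For larger $\theta$, both $|B(\theta)|$ and $e^{-V\theta^2/2}$ are $O(e^{-(b-1)T\theta^2/2})$, by \eqref{eq:Phi} and $N\le T$. Therefore
\begin{equation}
\Big|g-\mathcal N\Big(\frac X{\sqrt V}\Big)\Big|\le\frac1\pi\int_0^\infty\big|B(\theta)-e^{-V\theta^2/2}\big|\frac{d\theta}{\theta}=O(T^{-1/5}). \label{eq:normal}
\end{equation}
In particular, $\kappa=O(T^{-1/5})$.

\textbf{Step 4: Accuracy.} The variable $X$ has mean $\tau T(z-z_0)$ and variance $\tau T$, while $V=O(T)$ and $\Pr[N>T]\to0$. By Chebyshev's inequality and \eqref{eq:normal}, $\E g\to\bone[z>z_0]$ uniformly on $\{|z-z_0|\ge\eta\}$. Since $\kappa\to0$, part 2 follows. \qed

\end{document}
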